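\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand\TC{\mathsf{TC}}
\newcommand\NC{\mathsf{NC}}
\newcommand\FO{\mathsf{FO}}
\newcommand\AHAT{\mathsf{AHAT}}
\newcommand\uAHAT{\mathsf{uAHAT}}
\newcommand\bit{\mathsf{bit}}
\newcommand\pos{\mathsf{pos}}
\newcommand\rel{\mathsf{rel}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Direct Proof of the Exact Expressive Power\\ of Padded Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Padding and looping give a transformer more computation at inference time while keeping it parallel. Merrill and Sabharwal determined how much more: with polynomial padding and $O(\log^d n)$ loops, averaging-hard-attention transformers recognize exactly $\FO$-uniform $\TC^d$. Their proof passes through a conversion between attention masks, reductions run inside the transformer, graph connectivity, and a new complete problem. Is this machinery necessary? We give a direct proof that uses none of it. One step of evaluating a uniform circuit is described by a single counting formula. A padded transformer can apply that formula once per loop, with each padding token reading a variable assignment from the digits of its position. The same construction covers every $d\ge0$, with or without causal masking, at logarithmic or polynomial precision. It is built from the definition of the model and relies on no earlier lemma about transformers.
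\end{abstract}

\section{Introduction}

A transformer with fixed parameters can be given more room by appending blank \emph{padding} tokens to its input \citep{pfau}, and more time by \emph{looping} a block of its layers. \citet[Theorems 1 and 2]{ms-exact} characterized the resulting power. For every $d\ge0$, the class $\AHAT^d_*$ of languages recognized with polynomial padding and $O(\log^d n)$ loops equals $\FO$-uniform $\TC^d$. For $d=0$, they state the same equality for unmasked transformers. Informally, padding corresponds to circuit size and looping to circuit depth. Can the proof be as direct as this correspondence?

The hard direction is to simulate circuits, since one set of weights must find the right circuit for every input length. The original proof does this in stages. It first simulates majority logic by an unmasked transformer and converts that transformer to a causal one. It then shows that transformers can run reductions. Combining first-order reductions with a transformer for graph connectivity \citep{ms-depth} gives all of $\mathsf{NL}$, and hence log-space reductions. Finally, a log-space reduction writes out an instance of a $\TC^d$-complete problem, which another transformer parses and solves.

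More direct simulations are known for less uniform models. \citet{london} give each gate and wire a padding token, but the wiring is supplied by position encodings that a log-space machine computes. \citet{svete} extend this line of work to looped log-space-uniform families of transformers. For the fully uniform model studied here, they refer to \citet{ms-exact}, whose proof is the only one we know.

Our proof never writes the circuit down. The wiring of an $\FO$-uniform circuit is already given by a formula, so the operation ``recompute every gate from its predecessors'' is given by one counting formula $\psi$. It is therefore enough to evaluate formulas and to loop. We do this in three steps.
\begin{enumerate}
\item Each sufficiently late padding token computes the last few digits of its position in base $n+1$ (Section~\ref{sec:digits}). The padding thus splits into \emph{pages}, each listing all variable assignments in lexicographic order.
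\item A fixed block of layers makes each page apply $\psi$ to the relation stored on the page before it (Section~\ref{sec:formula}). Each quantifier ranges over a run of consecutive tokens, and we keep its result at the last token of the run. Causal masking therefore hides nothing that we need.
\item Looping this block evaluates the circuit (Section~\ref{sec:main}).
\end{enumerate}
Figure~\ref{fig:summary} compares the two routes. The converse inclusion follows by stacking circuits, as in the original proof.

\begin{figure}[t]
\centering\small
\begin{tabular}{p{0.17\textwidth}p{0.39\textwidth}p{0.33\textwidth}}
\toprule
Task & \citet{ms-exact} & This paper\\
\midrule
Divide positions & A seven-layer construction from earlier work & Three lookups (Lemma~\ref{lem:digits})\\[2pt]
Handle the mask & A general conversion of unmasked and mixed-masked models & Keep each result at the end of its run (Lemma~\ref{lem:formula})\\[2pt]
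Express $\bit$ & The theorem that paired majority logic captures $\TC^0$ & An explicit definition (Lemma~\ref{lem:circuit})\\[2pt]
Build the circuit & A reduction lemma used twice, $\mathsf{NL}$-completeness of connectivity, and a transformer for connectivity & Not needed\\[2pt]
Evaluate it & Wide-$\TC^d$ circuit evaluation, its completeness, and a transformer for it & Loop the formula evaluator (Lemma~\ref{lem:lower})\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs that $\FO$-uniform $\TC^d\subseteq\AHAT^d_*$.}
\label{fig:summary}
\end{figure}

Several ideas are borrowed, though we prove them in the form we need. Viewing a circuit as an iterated formula is due to \citet{immerman89}, and defining $\bit$ by counting pairs is due to \citet{bis}. Using padding tokens as variable assignments comes from \citet{pfau} and \citet[Lemma 2]{ms-exact}. Our pages adapt the repeated copies of the input in Lemma 1 of the latter paper. Our contribution is the direct route, together with the division and quantifier constructions that make it work under either mask.

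\section{Preliminaries}

\subsection{Averaging-Hard-Attention Transformers}

We use the model of \citet{ms-exact}. A word $w\in\Sigma^n$ is presented as $\$\,w_1\cdots w_n\,\square\cdots\square$, at positions $1,\dots,P$. Throughout, $N=n+1$. The residual vector $\mathbf h_i\in\mathbb R^m$ starts as the embedding of token $i$. Each sublayer reads $\mathbf z_i=\mathsf{layer\_norm}(\mathbf M\mathbf h_i)$, for its own matrix $\mathbf M$, and adds an update to $\mathbf h_i$. This is called \emph{masked pre-norm}. The norm may be standard layer-norm or RMS norm, and it maps $0$ to $0$.

The update of a feedforward sublayer is $\mathbf U\,\mathsf{ReLU}(\mathbf W\mathbf z_i)$. The update of an attention sublayer is a linear function of its heads. A head returns the average of $\mathbf V\mathbf z_j$ over the \emph{visible} positions $j$ that maximize the score $(\mathbf Q\mathbf z_i)^\top\mathbf K\mathbf z_j$. In a \emph{causal} transformer, the visible positions are $j\le i$ and there is no position encoding. In an \emph{unmasked} transformer, all positions are visible and one coordinate of the initial $\mathbf h_i$ holds $1/i$. A linear classifier at position $P$ accepts or rejects. All parameters are rational and independent of $n$.

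\paragraph{Precision.}
Scalars have $p$ bits, where $p=c\lceil\log(n+2)\rceil$ or $p=(n+2)^c$ for a constant $c$. Operations are correctly rounded, with an attention sum or a layer-norm counting as one operation. The model takes these operations to be the standard ones, computable in $\FO$-uniform $\TC^0$ \citep[Appendix A]{ms-exact}. We describe our construction over the reals and check in Appendix~\ref{app:precision} that it survives rounding.

\subsection{Padded and Looped AHATs}

\begin{definition}
A looped transformer has three blocks of layers $A,B,C$. It applies $A$ once, $B$ repeatedly, and $C$ once. The class $\AHAT^d_*$ consists of the languages recognized by a causal looped transformer whose number of blanks is a polynomial in $n$ and whose number of loops is a constant multiple of $\lceil\log(n+2)\rceil^d$. The class $\uAHAT^d_*$ is its unmasked counterpart.
\end{definition}

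The case $d=0$ is fixed depth. The exact counts do not matter. Our transformers work for all sufficiently large polynomially bounded counts, and our circuits need only that the counts be first-order definable.

\subsection{Circuit Complexity}

Formulas of $\FO$ have variables ranging over $\{1,\dots,n\}$, the usual connectives and quantifiers, and the numerical predicates $x<y$ and $\bit(x,y)$. The latter says that $\lfloor x/2^{y-1}\rfloor$ is odd.

\begin{definition}[cf.\ \citealp{immerman99}]
A language is in \emph{$\FO$-uniform $\TC^d$} if it is recognized by circuits $C_n$ of depth $O(\log^d n)$, with NOT gates and unbounded fan-in AND, OR and majority gates, such that the following holds for some $k$ and all large $n$. The gates of $C_n$ are tuples in $\{1,\dots,n\}^k$, and fixed $\FO$ formulas define:
\begin{itemize}
\item the gate types $\mathrm{And}(g)$, $\mathrm{Or}(g)$, $\mathrm{Not}(g)$, $\mathrm{Maj}(g)$ and the output gate $\mathrm{Out}(g)$;
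\item $E(h,g)$, meaning that a wire runs from $h$ to $g$;
\item $\mathrm{In}_\sigma(g,x)$, meaning that $g$ is an input gate testing whether $w_x=\sigma$.
\end{itemize}
\end{definition}

The depth of a gate is the number of gates on a longest path ending at it. Uniformity is often stated instead for a connection language in which gates are named in binary. The two forms are equivalent: cutting a binary name into pieces of $\lfloor\log n\rfloor$ bits, and concatenating the binary expansions of a tuple, are both first-order translations.

\subsection{Logic}

\begin{definition}
\emph{Counting formulas} have variables ranging over $\{0,\dots,n\}$. The atoms are $x<y$, the letter test $Q_\sigma(x)$ meaning $w_x=\sigma$ (with $w_0=\$$), and $R(z_1,\dots,z_k)$ for one relation symbol $R$. Formulas are closed under $\neg$, $\wedge$, and the comparison
\[
\#\bar y.\,\beta\;>\;\#\bar y.\,\gamma ,
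\]
where $\#\bar y.\,\beta$ is the number of values of the tuple $\bar y$ that satisfy $\beta$. A formula $\psi(x_1,\dots,x_k)$ and a word $w$ map each $k$-ary relation $R$ to the relation $\psi[R]$ of tuples satisfying $\psi$.
\end{definition}

Comparing with the count of a false formula expresses $\exists$. So $\forall$, equality of variables, equality of counts, and small constants are all available.

\section{Padding Tokens Can Compute the Digits of Their Positions}\label{sec:digits}

Everything from here on applies to both causal and unmasked transformers.

We begin by reducing the model to two instructions. A \emph{cell} is one or two residual coordinates that hold a unit vector at every position. A \emph{bit} is a cell holding $1$ (true) or $-1$ (false). A \emph{number} is a cell that represents a real $x$, which may vary with the position, by
\[
\phi(x)=\frac{(x,1)}{\sqrt{x^2+1}} .
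\]
This is the layer-norm hash of \citet{ms-cot}. Our embedding supplies a constant cell $1$ and, for each symbol, a bit saying whether the token is that symbol.

\begin{lemma}[Instructions]\label{lem:instr}
One sublayer can add either of the following to chosen coordinates, or subtract it from them:
\begin{itemize}
\item[(N)] $\mathbf u/\|\mathbf u\|$ (or $0$ if $\mathbf u=0$), where $\mathbf u$ is a fixed linear function of $\mathbf h_i$;
\item[(A)] the output of a head whose queries, keys and values are fixed linear functions of cells.
\end{itemize}
\end{lemma}

\begin{proof}
Take the width $m$ to be a large power of $4$, and let $\mathbf M\mathbf h_i=(\mathbf u,-\mathbf u,\mathbf u,-\mathbf u,0,\dots,0)$. Under either norm, $\mathbf z_i$ begins with $(\sqrt m/2)\,\mathbf u/\|\mathbf u\|$. For (N), rescale and use $a=\mathsf{ReLU}(a)-\mathsf{ReLU}(-a)$. For (A), let $\mathbf u$ list the cells used, repeating the constant cell until their number is a perfect square. Then $\|\mathbf u\|$ is the same integer at every position, so $\mathbf Q,\mathbf K,\mathbf V$ can undo the normalization.
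\end{proof}

Unless we say otherwise, each instruction writes to fresh coordinates, which start at zero. We use three derived operations.

\underline{Tests.} Two uses of (N) turn a scalar $u$ into the bit $[u>0]=\sgn(2\sgn(u)-1)$. Tests give the Boolean connectives. They also compare integers, since the first coordinate $\phi_1$ of $\phi$ is increasing: $x<y$ is the test $[\phi_1(y)-\phi_1(x+\frac12)>0]$.

\underline{Ratios.} Applying (N) to $(u,v)$ with $v>0$ gives the number $u/v$. In particular, we can form rational constants and add them to numbers.

\underline{Lookups.} For numbers $\kappa,x$ and a cell $v$, the lookup $v[\kappa\approx x]$ attends with query $\phi(x(i))$, key $\phi(\kappa(j))$, and the cell $v$ as value. It then applies (N) if $v$ is a number, or a test if $v$ is a bit. We also allow $\kappa$ and $x$ to be tuples of numbers, in which case the scores add. If exactly one visible $j$ has $\kappa(j)=x(i)$, the result is $v(j)$. In all cases the result is a cell, and for a number $v$ it represents a weighted mean of the selected values $v(j)$.

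\medskip
Let $N_i$ be the number of non-blank tokens visible from $i$, so that $N_i=N$ for $i\ge N$. Averaging the $0/1$ indicator of $\$$ over these tokens gives the scalar $1/N_i$. The scalar $1/i$ is supplied in the unmasked model. In the causal model it is the average of the same indicator over all visible tokens. Ratios now give the numbers
\[
\pos=i,\qquad y=i/N_i,\qquad N_i-1 .
\]
The last equals $n$ at all positions $i\ge N$. We write $v[x]$ for $v[\pos\approx x]$ and call $x$ the \emph{address}. Such a lookup rounds its address to an integer, and it rounds half-integers up.

\begin{lemma}[Rounding]\label{lem:round}
If position $q$ is visible and $q-\frac12\le x\le q+\frac12-\frac1{4q+2}$, then the lookup $v[x]$ selects $q$ alone.
\end{lemma}

\begin{proof}
The score of $j$ is the cosine of the angle between $\phi(x)$ and $\phi(j)$. This angle has tangent $|x-j|/(1+xj)$, and it grows as $j$ moves away from $x$ on either side. So it suffices to compare $j$ with $j+1$ when $x=j+e$ and $0\le e\le1$. Position $j$ wins or loses according as
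\[
\Delta=(1-e)(1+xj)-e\bigl(1+x(j+1)\bigr)=(1-2e)+x\bigl(j-(2j+1)e\bigr)
\]
is positive or negative. If $x\ge q$, take $j=q$. Then $e\le q/(2q+1)$, so $\Delta\ge1/(2q+1)$. If $x<q$, take $j=q-1$. Then $e\ge\frac12$, so $\Delta\le-x/2$.
\end{proof}

\begin{lemma}[Digits]\label{lem:digits}
Fix $K\ge1$, suppose $N\ge8$, and put $T=N^{K+2}$. A fixed block of layers computes numbers $a_0,\dots,a_K$ and $x_1,\dots,x_K$ such that, at every position $i\ge T$,
\[
a_\ell=\lfloor i/N^{K-\ell}\rfloor\qquad\text{and}\qquad x_\ell=a_\ell\bmod N .
\]
Moreover, $a_\ell\le i$ at every position $i$.
\end{lemma}

\begin{proof}
Let $f(x)=(1+x^2)^{-1/2}$ be the second coordinate of $\phi(x)$. We divide by $N$ with three lookups:
\[
q=\pos[y-\tfrac12],\qquad b=\pos[y\approx q],\qquad r=\pos[\rho],\quad\text{where }\rho=\frac{f(b)-f(i+1)}{f(i)-f(i+1)} .
\]
The number $\rho$ is available as a ratio, since its denominator is always positive. Suppose that $i\ge N^3$.

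\underline{Quotient.} The fractional part of $y=i/N$ is at most $1-1/N$, and $\lfloor y\rfloor\ge N^2$. Lemma~\ref{lem:round} therefore gives $q=\lfloor i/N\rfloor$. Position $Nq\le i$ is the only position whose $y$ equals this value, because positions below $N$ have $y\le1$. Hence $b=Nq\ge N^3$.

\underline{Remainder.} Let $s=i+1-b=(i\bmod N)+1$. By the mean value theorem, $\rho=s\,f'(\xi)/f'(\eta)$ for some $\xi,\eta\in[b,b+N]$. The derivative of $\ln|f'(x)|$ is $1/x-3x/(1+x^2)$, which has absolute value at most $2/x$. Thus
\[
|\rho-s|\le N\bigl(\exp(2/N^2)-1\bigr)<\tfrac13 ,
\]
and Lemma~\ref{lem:round} gives $r=s$.

\underline{Digits.} Set $a_K=\pos$ and, for $\ell=K,\dots,1$,
\[
x_\ell=r[a_\ell]-1,\qquad a_{\ell-1}=\pos\bigl[\,q[a_\ell]\,\bigr] .
\]
(The outer lookup of $\pos$ is needed only in Appendix~\ref{app:precision}.) If $i\ge T$, the addresses $a_K,\dots,a_1$ are all at least $N^3$, so the values are as claimed.

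Finally, a lookup from $i$ at an address at most $i$ selects no position after $i$. Since $y\le i$, we have $q\le i$ at every position. Induction then gives $a_\ell\le i$ at every position.
\end{proof}

Querying with the hash of $i/N$ is also the first step of the division lemma of \citet{ms-depth}, which goes on to count tokens using causal attention. We avoid that counting by giving up on the first $N^3$ positions, which padding lets us spare.

\section{Padded Transformers Can Iterate Any Counting Formula}\label{sec:formula}

Fix a counting formula $\psi(x_1,\dots,x_k)$. Rename its bound variables so that a comparison in the scope of exactly $x_1,\dots,x_\ell$ binds the next variables $x_{\ell+1},\dots,x_{\ell'}$. A subformula in the scope of exactly $x_1,\dots,x_\ell$ has \emph{level} $\ell$, so $\psi$ has level $k$. Let $K$ be the largest index used. We identify each variable $x_\ell$ with the digit $x_\ell$ of Lemma~\ref{lem:digits}.

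\emph{Page} $t$ consists of the $N^K$ integers $i$ with $\lfloor i/N^K\rfloor=t$. It is \emph{complete} if all of them are positions. The members of a page with given digits $x_1=u_1,\dots,x_\ell=u_\ell$ form a \emph{run} of consecutive integers. We write $\langle t;u_1,\dots,u_\ell\rangle$ for the last member of this run, whose remaining digits all equal $n$.

We reserve one bit $\rel$ as memory. The relation \emph{stored} on a complete page $t$ is the set of $k$-tuples $\bar u$ for which $\rel$ is true at $\langle t;\bar u\rangle$.

\begin{lemma}[One Step]\label{lem:formula}
Suppose $N\ge8$ and the quantities of Section~\ref{sec:digits} have been computed. There is a fixed block $B$ after which every complete page $t>T$ stores $\psi[R]$, where $R$ is the relation that page $t-1$ stored before. The block leaves $\rel$ a bit and changes no other coordinate.
\end{lemma}

\begin{proof}
For each subformula $\alpha$ of level $\ell$, we compute a bit whose value at $\langle t;u_1,\dots,u_\ell\rangle$ is the truth value of $\alpha(u_1,\dots,u_\ell)$, on every complete page $t>T$. We proceed by induction on $\alpha$.

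\begin{enumerate}
\item \underline{Order, Letters and Connectives.} Order and connectives are tests. The atom $Q_\sigma(x)$ looks up the bit for $\sigma$ at address $x+1$.

\item \underline{The Stored Relation.} The atom $R(z_1,\dots,z_k)$ is the lookup
\begin{equation}\label{eq:read}
\rel\bigl[(a_0,x_1,\dots,x_K)\approx(a_0-1,z_1,\dots,z_k,n,\dots,n)\bigr].
\end{equation}
From any position on a page $t>T$, this query matches the earlier position $\langle t-1;\bar z\rangle$. There is no other match: positions $j\ge T$ have distinct keys, and positions $j<T$ have $a_0\le j<t-1$.

\item \underline{Counting.} Let $\alpha$ be $\#\bar y.\,\beta>\#\bar y.\,\gamma$ with $\bar y=(x_{\ell+1},\dots,x_{\ell'})$. Conjoin the bits for $\beta$ and $\gamma$ with the condition $x_{\ell'+1}=\dots=x_K=n$, obtaining bits $\beta'$ and $\gamma'$. Each value of $\bar y$ is then counted once, at the position where the induction hypothesis applies.

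Attend with query and key $\phi(a_\ell)$ and value $\beta'-\gamma'$. From $i=\langle t;u_1,\dots,u_\ell\rangle$, this head selects exactly the run ending at $i$. Indeed, the whole run is visible, and positions below $T$ do not match because $a_\ell(i)\ge t>T$. The head returns
\[
\mu=\frac{2\,(\#\bar y.\,\beta-\#\bar y.\,\gamma)}{N^{K-\ell}} .
\]
Since $N^{K-\ell}\le i$, we have $\mu\ge2/i$ if $\alpha$ holds and $\mu\le0$ otherwise. So $\alpha$ is the test $[\mu-1/i>0]$.
\end{enumerate}

It remains to clean up, which we do by uncomputing \citep{bennett}. Copy the bit for $\psi$ to a fresh coordinate $o$. Then repeat the preceding sublayers of $B$ in reverse order, subtracting instead of adding. Each sees the same inputs as before, so it erases what it wrote. Three uses of (N) finish the block: subtract $\sgn(\rel)$ from $\rel$, add $\sgn(o)$ to $\rel$, and subtract $\sgn(o)$ from $o$.
\end{proof}

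\section{Iterating One Formula Gives Exactly $\FO$-Uniform $\TC^d$}\label{sec:main}

We now choose the formula to iterate.

\begin{lemma}\label{lem:circuit}
For every $\FO$-uniform circuit family there is a counting formula $\psi$ with the following property. For large $n$, let $D$ be one more than the depth of $C_n$. Then, for every $w\in\Sigma^n$ and every starting relation $R$, the $D$-fold iterate $\psi^D[R]$ contains $\bar0=(0,\dots,0)$ if and only if $C_n$ accepts $w$.
\end{lemma}

\begin{proof}
We first express $\bit$. We have
\[
xy=\#(u,v).\,(u<x\wedge v<y)\qquad\text{and}\qquad z=\#(u,v).\,(u<z\wedge v=0).
\]
So counting formulas express $xy\le z$ and $xy=z$, and hence divisibility and parity. A number $z>0$ is a power of two exactly when all its divisors above $1$ are even. Such a $z$ equals $2^{y-1}$ exactly when
\[
\#u.\,(u\le z\wedge u\text{ is a power of two})=\#u.\,(u<y).
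\]
Now $\bit(x,y)$ says that some $z$ equals $2^{y-1}$ and the largest $u$ with $uz\le x$ is odd.

Restricting variables to nonzero values, we can thus write the predicates describing $C_n$ as counting formulas. We take them to be false on tuples that are not gates, such as $\bar0$. Abbreviate
\[
\mathrm{ones}(g)=\#h.\,(E(h,g)\wedge R(h)),\qquad \mathrm{zeros}(g)=\#h.\,(E(h,g)\wedge\neg R(h)),
\]
and let $\psi(g)$ be the disjunction of the following six formulas:
\begin{align*}
&\textstyle\bigvee_{\sigma}\exists x.\,(\mathrm{In}_\sigma(g,x)\wedge Q_\sigma(x)), &&\mathrm{Not}(g)\wedge\mathrm{ones}(g)=0,\\
&\mathrm{Or}(g)\wedge\mathrm{ones}(g)>0, &&\mathrm{Maj}(g)\wedge\mathrm{ones}(g)>\mathrm{zeros}(g),\\
&\mathrm{And}(g)\wedge\mathrm{zeros}(g)=0, &&g=\bar0\wedge\exists h.\,(\mathrm{Out}(h)\wedge R(h)).
\end{align*}
If $R$ gives the correct value to all predecessors of a gate, then $\psi[R]$ gives the correct value to that gate. By induction, $\psi^s[R]$ is correct on all gates of depth at most $s$, whatever $R$ is. After $D-1$ steps the output gate is correct, and step $D$ copies its value to $\bar0$.
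\end{proof}

\begin{lemma}\label{lem:lower}
For $d\ge0$, $\FO$-uniform $\TC^d$ is contained in both $\AHAT^d_*$ and $\uAHAT^d_*$.
\end{lemma}

\begin{proof}
Take $\psi$ and $D=O(\log^d n)$ from Lemma~\ref{lem:circuit}. Block $A$ computes the digits and sets $\rel$ to true everywhere. Block $B$ is given by Lemma~\ref{lem:formula}. Block $C$ performs the lookup \eqref{eq:read} with $\bar z=\bar0$, and the classifier returns the resulting bit. Use at least $D$ loops and at least $N^{2K+3}$ blanks.

Let $n$ be large, and let the last position $P$ lie on page $t+1$. Then page $t$ is complete. Also $t\ge N^{K+3}-1\ge T+D$, because $D\le n^k+1\le N^K$. Applying Lemma~\ref{lem:formula} to the last $D$ loops shows that page $t$ ends up storing $\psi^D[R]$, where $R$ is whatever page $t-D$ stored before those loops. Position $P$ reads whether this relation contains $\bar0$. By Lemma~\ref{lem:circuit}, it does exactly when $C_n$ accepts $w$.

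Only the words shorter than some constant $n_0$ remain. Position $P$ can compare $n$ with each constant up to $n_0$ and look up the first $n_0$ letters. A fixed Boolean combination of these bits, added to $C$, corrects the answer on such words.
\end{proof}

The converse is the stacking argument of \citet{ms-exact}. Naming gates by tuples makes its uniformity immediate.

\begin{lemma}\label{lem:upper}
For $d\ge0$, both $\AHAT^d_*$ and $\uAHAT^d_*$ are contained in $\FO$-uniform $\TC^d$.
\end{lemma}

\begin{proof}
The whole residual stream has $Pmp=n^{O(1)}$ bits. A sublayer updates it in a constant number of rounds of datatype operations, performed in parallel over positions or pairs of positions. The maximizing positions of a head are found by comparing all pairs of its scores. Each sublayer therefore has $\FO$-uniform $\TC^0$ circuits, as in the fixed-depth bounds of \citet{ms-parallel} and \citet{chiang}. So do the fixed blocks $A$ (including the padding and embedding), $B$, and $C$ (including the classifier).

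The number of loops $\tau$ is at most $n$ for large $n$. It is $\FO$-definable, because $\bit$ defines logarithms, and addition and multiplication are definable from $<$ and $\bit$ \citep[Theorem 1.17]{immerman99}. Create a gate $(s,g)$ for every $1\le s\le\tau$ and every gate $g$ of the circuit for $B$. Give it the type of $g$, and wire $(s,h)$ to $(s,g)$ whenever $h$ is wired to $g$. Replace each input of copy $s$ by a one-input OR gate, fed by the corresponding output of copy $s-1$, or of $A$ if $s=1$. Feed copy $\tau$ to $C$ in the same way. These rules are first-order, and the depth is $O(\log^d n)$.
\end{proof}

Lemmas~\ref{lem:lower} and~\ref{lem:upper} prove Theorems 1 and 2 of \citet{ms-exact} together, and give the unmasked equality for every $d$.

\begin{theorem}\label{thm:main}
For every $d\ge0$, with either logarithmic or polynomial precision,
\[
\AHAT^d_*=\uAHAT^d_*=\FO\text{-uniform }\TC^d .
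\]
\end{theorem}

Since $\NC$ is the union of the classes $\TC^d$, we also recover their characterization of polylogarithmic looping.

\begin{corollary}
$\bigcup_{d\ge0}\AHAT^d_*=\FO$-uniform $\NC$.
\end{corollary}

\section{Conclusion}

The power of padded, looped transformers comes from one ability: applying a counting formula to a relation stored in the padding. A constant number of applications gives $\TC^0$, and $O(\log^d n)$ applications give $\TC^d$. The weights depend only on the formulas that describe the circuit family, and the depth of the circuits affects only the number of loops. It would be interesting to know whether a more economical layout of the pages could characterize the classes with a fixed padding exponent.

\section*{Limitations}

\textbf{Padding.} We have spent padding freely to keep the proof short. A formula with $K$ variables uses $O(n^{2K+3})$ blanks here, whereas \citet[Lemma 2]{ms-exact} state a bound of $O(n^K)$ at fixed depth. This makes no difference to Theorem~\ref{thm:main}.

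\noindent\textbf{Scope.} We keep the idealizations of the original model, namely hard attention and masked pre-norm. The complete problem and the uniformity collapse of \citet{ms-exact} are separate results about circuits, which we neither use nor reprove.

\begin{thebibliography}{99}

\bibitem[Barrington et~al.(1990)]{bis}
D.~A. Mix Barrington, N.~Immerman, and H.~Straubing.
On uniformity within $\mathrm{NC}^1$.
\emph{Journal of Computer and System Sciences}, 41(3):274--306, 1990.

\bibitem[Bennett(1973)]{bennett}
C.~H. Bennett.
Logical reversibility of computation.
\emph{IBM Journal of Research and Development}, 17(6):525--532, 1973.

\bibitem[Chiang(2025)]{chiang}
D.~Chiang.
Transformers in uniform $\mathrm{TC}^0$.
\emph{TMLR}, 2025.

\bibitem[Immerman(1989)]{immerman89}
N.~Immerman.
Expressibility and parallel complexity.
\emph{SIAM Journal on Computing}, 18(3):625--638, 1989.

\bibitem[Immerman(1999)]{immerman99}
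N.~Immerman.
\emph{Descriptive Complexity}.
Springer, 1999.

\bibitem[London and Kanade(2025)]{london}
C.~London and V.~Kanade.
Pause tokens strictly increase the expressivity of constant-depth transformers.
arXiv:2505.21024, 2025.

\bibitem[Merrill and Sabharwal(2023)]{ms-parallel}
W.~Merrill and A.~Sabharwal.
The parallelism tradeoff: Limitations of log-precision transformers.
\emph{TACL}, 11:531--545, 2023.

\bibitem[Merrill and Sabharwal(2024)]{ms-cot}
W.~Merrill and A.~Sabharwal.
The expressive power of transformers with chain of thought.
In \emph{ICLR}, 2024.

\bibitem[Merrill and Sabharwal(2025a)]{ms-exact}
W.~Merrill and A.~Sabharwal.
Exact expressive power of transformers with padding.
In \emph{NeurIPS}, 2025. arXiv:2505.18948.

\bibitem[Merrill and Sabharwal(2025b)]{ms-depth}
W.~Merrill and A.~Sabharwal.
A little depth goes a long way: The expressive power of log-depth transformers.
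In \emph{NeurIPS}, 2025. arXiv:2503.03961.

\bibitem[Pfau et~al.(2024)]{pfau}
J.~Pfau, W.~Merrill, and S.~R. Bowman.
Let's think dot by dot: Hidden computation in transformer language models.
In \emph{COLM}, 2024.

\bibitem[Svete et~al.(2026)]{svete}
A.~Svete, W.~Merrill, R.~Cotterell, and A.~Sabharwal.
Revisiting padded transformer expressivity: Which architectural choices matter and which don't.
In \emph{ICML}, 2026. arXiv:2605.30523.

\end{thebibliography}

\appendix
\section{Finite Precision}\label{app:precision}

We check that the transformer of Lemma~\ref{lem:lower} remains correct with $p$-bit scalars. We use three properties of the datatype, which the usual fixed-point and floating-point formats have. It is closed under negation, it represents fixed dyadic constants exactly, and it rounds bounded values with error $2^{-\Omega(p)}$. All our weights are dyadic, and all our activations are bounded by a constant. We put the rescalings of Lemma~\ref{lem:instr} into $\mathbf W,\mathbf Q,\mathbf K,\mathbf V$, so that output matrices have entries $0,\pm1$.

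Call an error \emph{negligible} if it is at most $P^{O(1)}2^{-\Omega(p)}$, and call a quantity \emph{noticeable} if it is at least $P^{-O(1)}$. When the constant $c$ in the precision is large enough, the negligible errors below are smaller than the noticeable gaps. We show the following by induction over the sublayers of $A$, of one pass of $B$, and of $C$.
\begin{itemize}
\item[(i)] At every position, each bit is exactly $\pm1$, and each number is negligibly far from $\phi(x)$ for some $|x|\le P^{O(1)}$.
\item[(ii)] Every value and bound asserted in the construction holds, exactly for bits and up to negligible error otherwise.
\end{itemize}

\underline{Tests and Ratios.} On a scalar, (N) returns exactly $-1$, $0$ or $1$, because $\sqrt m/2$ is a power of two. So every test returns an exact bit. Whenever we rely on its outcome, its argument is noticeably far from zero; this is the purpose of the offsets $\frac12$ and $1/i$. We apply (N) to a pair only when the second entry is noticeable at every position, so it multiplies errors by at most a polynomial.

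\underline{Lookups.} By (i), the norm in instruction (A) is off by a negligible amount, and hence so are the scores and values. An average of hashes has a noticeable second coordinate, so (i) is preserved whichever positions are selected. Whenever we assert that a position is not selected, it loses by a noticeable gap, for one of three reasons:
\begin{itemize}
\item In Lemma~\ref{lem:round}, $|\Delta|$ is noticeable.
\item In an exact match, every other key differs from the query by at least $1/N$ in some component.
\item At an address at most $i$, each position after $i$ lies at least $1$ beyond the visible position $i$.
\end{itemize}
All numbers involved are polynomially bounded, so each case gives a noticeable gap in angle and hence in score.

\underline{Ties.} The heads computing $1/i$ and $1/N_i$ read only exact bits, so their ties are exact. The only other heads that need ties are the counting heads. Such a head reads $a_\ell$, for some $\ell<K$, and otherwise only bits. All positions in a run obtained $a_\ell$ through the outer lookup of $\pos$ in Lemma~\ref{lem:digits}, which selected the same single position for each of them. Their copies of $a_\ell$ are therefore identical. The vectors they normalize have mean zero and exactly the same norm, so their rounded keys are identical and their scores tie exactly. All other positions lose by a noticeable gap, as in an exact match.

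\underline{Looping.} A repeated sublayer recomputes the same rounded output and subtracts it from itself, so uncomputing is exact. Each pass of $B$ thus changes only the exact bit $\rel$. Errors do not accumulate across loops, and one choice of $c$ serves for any number of them.

\end{document}
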